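# Lifelong Learning of Two-Layer ReLU Classifiers in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifelong learner meets classification tasks one after another. Each task is the sign of a linear head on a common hidden layer of $k$ ReLU units. Cao, Liu and Vempala asked whether such tasks can be learned efficiently under a nice input distribution. With Gaussian inputs, even one such task is hard for statistical query algorithms. We prove that a warm-up of polynomially many tasks with random heads removes this obstacle. From binary labels alone, our algorithm recovers every hidden hyperplane in time polynomial in the dimension $d$, the width $k$ and the inverse accuracy. The hidden layer is arbitrary: we assume no rank, separation or condition number bound. Afterwards, tasks with adversarial heads are learned to error $\epsilon$ in polynomial time, using $O(k^2)$ features and $\tilde O(k^2/\epsilon)$ examples each, apart from a polynomial overhead. Earlier tasks thus reduce the computational cost of later ones, as well as their sample cost. The main tool is a Gaussian self-correction step that raises the frequency of an approximate plane wave while shrinking its error.

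## 1 Introduction

The theory of lifelong learning explains how a shared representation saves examples. For linear features it also gives efficient algorithms [BBV15, CLV22]. For ReLU features, the known guarantees rely on oracles that train a network on one task [CLV22] or on several tasks jointly [WZV25]. Cao, Liu and Vempala close their paper by asking for efficient refinement of nonlinear features, and for an efficient lifelong learner of two-layer ReLU networks under a nice input distribution.

Some assumption on the tasks is needed, because the sequence could repeat one hard task. A statistical query algorithm that learns a single Gaussian two-layer ReLU classifier needs tolerance $d^{-\Omega(k)}$ or $2^{d^{\Omega(1)}}$ queries, for $k$ up to a small power of $d$. This is the lower bound of [DKKZ20, Section 4] with sign as the odd output function. (For binary labels and a known input distribution, correlational queries simulate all statistical queries.)

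This leads to three questions.

> - Can ordinary tasks make a hard task on the same hidden layer easy?
> - Can an arbitrary hidden layer be found in polynomial time from binary labels?
> - Can the learned features be refined efficiently to a number independent of $d$?

We answer all three positively, taking an ordinary task to be one with a Gaussian head.

### 1.1 Problem Settings

Inputs are $x\sim\mathcal N(0,I_d)$, with $d\ge2$. The unknown hidden layer is $W\in\mathbb R^{k\times d}$, with unit rows $w_1,\dots,w_k$. The rows may repeat, nearly coincide, or outnumber $d$. The features are $\sigma(x)=\mathrm{ReLU}(Wx)$. The task with head $c\in\mathbb R^k$ has labels
$$y_c(x)=\mathrm{sign}(c\cdot\sigma(x)),\qquad \mathrm{sign}(0)=+1 .$$
This is the nonlinear classification model of [CLV22]. There are $m$ tasks. The learner may draw and store independent examples from the current task. It never sees a head, chooses an input, or sees two tasks label the same input.

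A task is *random* if its head is drawn independently from $\mathcal N(0,I_k)$, as in the simulations of [CLV22].

**Assumption 1 (Warm-up).** The first $T_0$ tasks are random. The remaining heads are arbitrary and may be chosen adaptively.

Running time counts real arithmetic, elementary functions, random draws, and polynomial-size eigendecompositions and linear programs.

### 1.2 Main Results

> **Theorem 1 (Lifelong learning).** There are an algorithm and a number $T_0=\mathrm{poly}(d,k,1/\epsilon,1/\delta,\log m)$ with the following guarantee under Assumption 1. With probability at least $1-\delta$, all $m$ tasks are learned to error $\epsilon$, each in time $\mathrm{poly}(T_0)$. The warm-up tasks are learned when the warm-up ends, and every later task is learned on arrival.
>
> (a) For every $W$, the algorithm maintains $O(k^2)$ features and uses $\mathrm{poly}(T_0)+\tilde O(mk^2/\epsilon)$ examples in total.
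>
> (b) Suppose $W$ has rank $k$ and least singular value at least $1/\kappa$, and let $T_0$ also depend polynomially on $\kappa$. Then $2k$ fixed ReLU features and $\mathrm{poly}(T_0)+\tilde O(mk/\epsilon)$ examples suffice.

In particular, the hard tasks of [DKKZ20] become easy after the warm-up. The core of the proof is the following recovery theorem.

> **Theorem 2 (Recovery from binary labels).** For every $W$ and $\theta,\delta\in(0,1)$, an algorithm uses $\mathrm{poly}(d,k,1/\theta,1/\delta)$ random tasks, examples and time, and returns at most $k$ unit vectors $v_j$. With probability at least $1-\delta$, every $w_i$ is within distance $\theta$ of some $\pm v_j$, and every $v_j$ is within distance $\theta$ of some $\pm w_i$.

**Proof techniques.** The Hermite tensors of a real-valued network are exact combinations of the $w_i^{\otimes j}$, and moment methods rely on this. Taking the sign destroys that structure. We show that random tasks still expose the kink of each unit, multiplied by an unknown function of all the units. This determines a plane wave along $w_i$ only up to a small *constant* error. Such an error would be fatal if it accumulated as the frequency grew. Our self-correction step contracts it instead.

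### 1.3 Related work

Balcan, Blum and Vempala [BBV15] and Cao, Liu and Vempala [CLV22] developed the model. Wang, Zhang and Vinayak [WZV25] treat general classes with a multi-task ERM oracle. Efficient multi-task algorithms are known when the tasks share a few input coordinates or a small subspace [BBTUZ22, CHSMS23].

For a single task with real labels and nonnegative output weights, [DK24] gives time $\mathrm{poly}(d,k)2^{\mathrm{poly}(1/\epsilon)}$. Fully polynomial time was obtained in [DDWZ26, Zhe26], and extended to a constant number of negative weights in [Neg26]. These results do not apply to classifiers, where a nonnegative head gives a constant label. With general weights, biases and small noise, regression is cryptographically hard [LZZ24].

| Method | Labels | Hidden layer | Heads | Computation |
|---|---|---|---|---|
| [CLV22] | binary | arbitrary | arbitrary | training and refinement oracles |
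| [WZV25] | general | general | arbitrary | ERM oracle |
| [GKLW19, BJW19] | real vectors | full rank | full rank | polynomial in condition numbers |
| [DDWZ26, Zhe26] | real | arbitrary | nonnegative | polynomial |
| **This paper** | binary | arbitrary | random, then arbitrary | polynomial |

Several ingredients have precedents.

- Alternately enlarging and compressing a space is the scheme of [LL22, DK24], where it is applied to exact moment tensors.
- Our correction step is in the spirit of [BLR93], and our decoder follows [GL89].
- Localization by rejection sampling appears in [DKS18], and gated features in [FMS19].
- Lemma 11 is the argument of [Kan11].
- The determinant potential in Section 3.4 is standard, and parallels the volume argument of [CLV22].

**Notation.** For a function, $\|f\|^2=\mathbb E\|f(x)\|^2$ under the Gaussian. For an operator, $\|\cdot\|$ is the operator norm. We write $t^+=\max(t,0)$, and $\gamma_n$ for the standard Gaussian density on $\mathbb R^n$. Put
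$$e_\xi(x)=e^{\mathrm i\xi\cdot x},\qquad N(x)=\|\sigma(x)\|,\qquad \bar\sigma=\sigma/N,$$
with $\bar\sigma=0$ where $N=0$. The Ornstein–Uhlenbeck operator is $U_sf(x)=\mathbb E_g f(e^{-s}x+\sqrt{1-e^{-2s}}\,g)$. It multiplies the Hermite component of degree $j$ by $e^{-js}$, and its generator is $L=\Delta-x\cdot\nabla$. Constants in $O(\cdot)$ are absolute, and $\tilde O$ hides factors polylogarithmic in $m/(\epsilon\delta)$.

## 2 Algorithms

The learner first builds a long list of candidate directions. It then refines the list to at most $k$ directions, and uses these as gates for all tasks. Parameters are fixed in Section 3.

### 2.1 Searching for Hidden Units

A *feature map* is an explicitly computable function $\phi:\mathbb R^d\to\mathbb C^n$. Its *size* is $\max(n,\|\phi\|^2)$. We say that $\phi$ **$\eta$-captures** $\xi$ if
$$\|a^\top\phi-e_\xi\|\le\eta\quad\text{for some }a\in\mathbb C^n\text{ with }\|a\|\le1 .$$
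The learner does not know $a$. Let $\lambda=2/\sqrt3$.

> **Algorithm 1: Expand$(\phi)$.** Concatenate 1000 independent blocks, each formed as follows.
>
> 1. Draw $g_1,g_2,g_3\sim\mathcal N(0,I_d)$ and fix the shifts $b_l=g_l-(g_1+g_2+g_3)/3$.
> 2. The block is the map $x\mapsto\phi(x_1)\otimes\phi(x_2)\otimes(1,x_3)$, where $x_l=x/\sqrt3+b_l$.

Expansion squares the size, so we use the labels to compress again. Given $T$ random tasks $y_1,\dots,y_T$, let $Z_1,Z_2,\dots$ list the entries of the tensors
$$y_t(x)\,x^{\otimes4}\big/\sqrt{105\,Td^4},\qquad t\le T .$$
Since $\mathbb E\|x\|^8\le105d^4$, we have $\sum_j\|Z_j\|^2\le1$. For $\rho\in(0,1/2]$ put $\bar\rho=\sqrt{1-\rho^2}$, and define
$$\mathcal A_\nu=\nu^2(I-U_{1/\nu^2})^2,\qquad (H[F]f)(x)=\mathbb E_g\big[F(\rho x-\bar\rho g)f(g)\big].$$
Then $\|\mathcal A_\nu\|\le\nu^2$. The Hilbert–Schmidt norm of $H[F]$ is $\|F\|$, because $\rho x-\bar\rho g$ is standard Gaussian.

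> **Algorithm 2: Search.** The parameters $r_1,r_2,\ell_0,\omega_0$ are absolute constants, and $\bar\rho/\rho=\lambda^{r_2}$.
>
> 1. Let $\phi$ list the orthonormal Hermite polynomials of degree at most $\ell_0$. Set $\omega=\omega_0$.
> 2. Repeat the following round until $\omega\ge\omega_{\max}$, where $\omega_{\max}>\omega_0$.
>    - Set $\Phi=\mathrm{Expand}^{r_1}(\phi)$, $\Phi'=\mathrm{Expand}^{r_2}(\Phi)$, $\omega\leftarrow\lambda^{r_1}\omega$ and $\nu=\omega/\rho$.
>    - Whiten $\Phi$ and $\Phi'$ (Lemma 4), obtaining operators $V,V'$ from coefficient vectors to functions.
>    - From fresh examples, form estimates $\hat M_j$ of the matrices $M_j=V^*H[\mathcal A_\nu Z_j]V'$.
>    - Set $\phi=(Vp_1,\dots,Vp_D)$, where the $p_l$ are the top $D$ orthonormal eigenvectors of $\sum_j\hat M_j\hat M_j^*$ (all of them, if there are fewer).
> 3. Decode a direction from $\phi$ (Lemma 6).

We run Search polynomially many times, under polynomially many linear changes of variables (Lemma 8). The outputs form the list $\mathcal L$.

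### 2.2 Representation Refinement

Most of the list may be spurious. We keep a direction only if the representation bends across its hyperplane.

> **Algorithm 3: Refine$(\mathcal L)$.** One trial for $v\in\mathcal L$ is as follows.
>
> 1. Draw $x\sim\mathcal N(0,I-vv^\top)$ and $t$ uniform in $[s,2s]$. Set $x_1=x-3tv$, $x_2=x-tv$ and $x_3=x+tv$.
> 2. Learn fresh random tasks over $\mathcal L$ (Lemma 9), and use their predictions to estimate
> $$\Lambda=\min_{|a_1|,|a_2|\le4}\|\bar\sigma(x_3)-a_1\bar\sigma(x_1)-a_2\bar\sigma(x_2)\|^2 .$$
> 3. Accept if the estimate is at least $\Lambda_0/2$, where $\Lambda_0=s^2/(400kd)$.
>
> Keep the vectors accepted in a majority of trials. Return a maximal subset of them whose pairwise distances, up to sign, exceed $2\theta$.

### 2.3 Lifelong Learning

Let $v_1,\dots,v_r$ be the refined directions. For a subspace $S$ containing them, with projector $P_S$, the *gated features* are
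$$\Psi_S(x)=\Big((1,P_Sx)\,\mathbf 1[v_j\cdot x>0],\ (1,P_Sx)\,\mathbf 1[v_j\cdot x<0]\Big)_{j\le r}.$$

For a real feature map $\Psi$ of dimension $q$, the routine $\mathrm{Fit}(\Psi,\epsilon)$ draws $O((q\log(1/\epsilon)+\log(m/\delta))/\epsilon)$ examples. It solves the linear program $a\cdot\Psi\ge0$ on positive examples and $a\cdot\Psi\le-1$ on negative ones. If the program is infeasible it tries again with fresh examples, and it *fails* after $\lceil\log_2(8m/\delta)\rceil$ tries.

For a classifier $h$, let $\Gamma(h)=\mathbb E[\nabla U_{s_0}h\,(\nabla U_{s_0}h)^\top]$.

> **Algorithm 4: Lifelong learning.** Store examples during the warm-up and compute $v_1,\dots,v_r$. Set $\hat G=0$. Process each task as follows, using held-out stored examples for the warm-up tasks.
>
> 1. Let $S$ be spanned by the $v_j$ and the top $k$ eigenvectors of $\hat G$. Run $\mathrm{Fit}(\Psi_S,\epsilon)$, and output its hypothesis if it succeeds.
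> 2. Otherwise output $h=\mathrm{Fit}(\Psi_{\mathbb R^d},\epsilon_{acc})$, and add an estimate of $\Gamma(h)$ to $\hat G$.

## 3 Theoretical Guarantees

**Proof idea and plan.** Fix a hidden direction $u$. Search maintains a map of polynomial size that $0.01$-captures $\omega u$. Expansion increases $\omega$ and reduces the error (Lemma 3). The kink along $u^\perp$ yields a bounded operator, built from the labels, that approximately sends one wave along $u$ to another (Lemmas 1 and 2). Hence the wave survives compression (Lemma 5). Each round succeeds with constant probability and multiplies the evaluation cost by a constant. There are only $O(\log\omega_{\max})$ rounds, so both effects are polynomial.

### 3.1 Guarantees for Search

Labels do not change when $W$ is scaled. In this subsection we normalize $\|W\|_F=1$ and allow rows of any length at least $\mu$. We assume that $W$ is **balanced**, meaning
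$$\|W\|^2\le(1-c_*)\|W\|_F^2 ,$$
where $c_*>0$ is an absolute constant fixed in Lemma 7. Section 3.2 removes this assumption. For a unit $i$, put
$$u=w_i/\|w_i\|,\qquad z=u\cdot x,\qquad x^\perp=x-zu,\qquad F_i(x)=z^+N(x)^3 .$$

**Lemma 1 (What random tasks span).** There is $K=\mathrm{poly}(d,k,1/\mu,1/\delta)$, independent of $T$, such that the following holds with probability $1-\delta$ over the heads. For every $i$ there is a vector $\alpha$ with $\|\alpha\|\le K$ and $\|F_i-\sum_j\alpha_jZ_j\|\le K/\sqrt T$.

*Proof.* Let $\mathrm{He}_5(c)$ be the fifth Hermite tensor. For a standard normal $g$ we have $\mathbb E[\mathrm{sign}(g)\mathrm{He}_5(g)]=6/\sqrt{2\pi}$. Rotation invariance gives
$$\mathbb E_c[y_c(x)\mathrm{He}_5(c)]=\tfrac{6}{\sqrt{2\pi}}\,\bar\sigma(x)^{\otimes5},$$
and both sides vanish when $\sigma(x)=0$. Since $t\,t^+=(t^+)^2$, we have $N=Wx\cdot\bar\sigma$. Therefore
$$F_i=\|w_i\|^{-1}\,\bar\sigma_i\,(Wx\cdot\bar\sigma)^4 .$$
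This is bilinear in $\bar\sigma^{\otimes5}$ and $x^{\otimes4}$. So $F_i(x)=\mathbb E_c[y_c(x)\langle S_i(c),x^{\otimes4}\rangle]$, where $S_i(c)$ is a linear image of $\mathrm{He}_5(c)$ with $\mathbb E\|S_i(c)\|^2=O(k^5/\mu^2)$.

Replace the expectation by the average over the $T$ tasks. This is the choice $\alpha=\sqrt{105d^4/T}\,(S_i(c_t))_{t\le T}$. Then $\mathbb E\|\alpha\|^2=O(d^4k^5/\mu^2)$, and the expected squared error is $O(d^4k^5/(\mu^2T))$. Markov's inequality and a union bound over $i$ finish the proof. ∎

**Lemma 2 (A kink transports waves).** There is an absolute constant $C$ such that, for all $\rho\le1/2$ and $\nu\ge2$, the following holds. For some real $\beta$ with $|\beta|\ge1/C$, the operator $H=\beta^{-1}H[\mathcal A_\nu F_i]$ satisfies
$$\|H\|\le C/\sqrt\rho,\qquad \|He_{\bar\rho\nu u}-e_{\rho\nu u}\|\le C(\rho+\nu^{-1/4}).$$

*Proof.* Put $\tau=\nu^{-2}$ and $Q(x^\perp)=N(x^\perp)^3$. Since $N\le\|Wx\|$ and $\|W\|_F=1$, we have $\|Q\|=O(1)$. By Jensen's inequality and balance,
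$$\mathbb EQ\ge\big(\mathbb EN(x^\perp)^2\big)^{3/2}=\Big(\frac{1-\|Wu\|^2}2\Big)^{3/2}\ge(c_*/2)^{3/2}.\tag{1}$$

*Decomposition.* The gradient $\nabla N^3=3N\,W^\top\sigma$ is locally Lipschitz, and $F_i$ is homogeneous of degree four. Hence, as tempered distributions, $LF_i=\delta_0(z)Q(x^\perp)+J$, where $\delta_0$ is the Dirac mass and
$$J=6\cdot\mathbf 1[z>0]\,N\,(u\cdot W^\top\sigma)+3z^+\frac{\|W^\top\sigma\|^2}{N}+3z^+N\sum_l\|w_l\|^2\mathbf 1[w_l\cdot x>0]-4z^+N^3 .$$
The fraction is read as $0$ where $N=0$.

For $s>0$, the operator $U_s$ maps the singular term to $G_s=h_s(z)\,U_sQ(x^\perp)$. Here $h_s$ is $e^s$ times the density of $\mathcal N(0,e^{2s}-1)$. Integrating $\frac d{ds}U_s=U_sL$ gives
$$\mathcal A_\nu F_i=\frac1\tau\int_0^\tau(G_{s+\tau}-G_s)\,ds+\frac1\tau\int_0^\tau U_s(U_\tau-I)J\,ds.\tag{2}$$
The integrals converge in $L^2$, since $\|h_s\|=O(s^{-1/4})$.

*The regular term.* Let $x,x'$ be standard Gaussians with correlation $e^{-\tau}$. Each term of $J$ is a product of at most four factors, of two kinds.

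- The first kind is $z^+$, $N$, $u\cdot W^\top\sigma$ or $\|W^\top\sigma\|^2/N$. The last three are 3-Lipschitz functions of $\sigma$. Each factor is at most $|z|+\|Wx\|$ in absolute value, and changes by at most $3(|z-z'|+\|W(x-x')\|)$. So it has $L^{12}$ norm $O(1)$, and its increment has $L^4$ norm $O(\sqrt\tau)$.
- The second kind is a convex combination of halfspace indicators. It is bounded by one, and its increment has $L^4$ norm $O(\tau^{1/8})$.

Hölder's inequality gives $\|(U_\tau-I)J\|\le\|J(x)-J(x')\|=O(\tau^{1/8})$. The second integral in (2) therefore contributes an operator of norm $O(\nu^{-1/4})$.

*The singular term.* Let $0<s\le2\tau$. The operator $H[G_s]$ is a tensor product of an operator in $z$ and an operator in $x^\perp$. The first has kernel $h_s(\rho z-\bar\rho g)$. Its Gaussian integral over $g$ is $O(1)$, and over $z$ is $O(1/\rho)$. By Schur's test its norm is $O(1/\sqrt\rho)$. The second has Hilbert–Schmidt norm at most $\|Q\|$. Thus $\|H[G_s]\|=O(1/\sqrt\rho)$.

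Now apply $H[G_s]$ to $e_{\bar\rho\nu u}$. The factor in $x^\perp$ is $Q$ smoothed with correlation $\rho e^{-s}$. It is within $\rho\|Q\|$ of the constant $\mathbb EQ$ in $L^2$. Substituting $t=\rho z-\bar\rho g$, the factor in $z$ is
$$e^{\mathrm i\rho\nu z}\int h_s(t)e^{-\mathrm i\nu t}\,\frac1{\bar\rho}\,\gamma_1\Big(\frac{\rho z-t}{\bar\rho}\Big)dt .$$
We use three estimates:
$$\tfrac1{\bar\rho}\gamma_1\big(\tfrac{\rho z-t}{\bar\rho}\big)=\gamma_1(0)+O(\rho+\rho|z|+|t|),\qquad \int|t|\,h_s(t)\,dt=O(1/\nu),$$
$$\int h_s(t)e^{-\mathrm i\nu t}dt=e^{s-\nu^2(e^{2s}-1)/2}=e^{-s/\tau}+O(\tau).$$
As $z$ and $x^\perp$ are independent, they imply
$$\big\|H[G_s]e_{\bar\rho\nu u}-\gamma_1(0)(\mathbb EQ)\,e^{-s/\tau}e_{\rho\nu u}\big\|=O(\rho+1/\nu).$$
Inserting this in (2) proves the lemma with $\beta=-(1-1/e)^2\gamma_1(0)\,\mathbb EQ$. By (1), $\beta$ is bounded away from zero. ∎

The next lemma is the reason that a constant error in Lemma 2 is harmless.

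**Lemma 3 (Self-correction).** Suppose $\phi$ has size at most $B$ and $\eta$-captures $\xi$, with $\eta\le0.01$. With probability at least $1/4$, the map $\mathrm{Expand}(\phi)$ has size at most $20000(d+1)B^2$ and $0.9\eta$-captures $\lambda\xi$.

*Proof.* Write $a^\top\phi=e_\xi\,(1+E)$, so that $\|E\|\le\eta$. Let $E_1$ be the orthogonal projection of $E$ onto affine functions. Let $q$ be the coefficient vector of $1-2E_1$ in the basis $(1,x)$, so $\|q\|\le1.02$.

In each block use the coefficient vector
$$\tfrac1{1000}\,e^{-\mathrm i\xi\cdot(b_1+b_2)}\;a\otimes a\otimes q .$$
Together these have norm at most $1.02/\sqrt{1000}<1$. They produce the function $e_{\lambda\xi}\bar R$, where $\bar R$ is the average over blocks of
$$R=(1+E(x_1))\,(1+E(x_2))\,(1-2E_1(x_3)).$$

When $x$ and the shifts are both random, $x_1,x_2,x_3$ are *independent* standard Gaussians. So the $L^2$ norms of the factors multiply, and
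$$R-1=E(x_1)+E(x_2)-2E_1(x_3)+R',\qquad\|R'\|\le5\eta^2+2\eta^3\le6\eta^2 .$$
In particular $\|R-1\|\le5\eta$.

Each $x_l$ has correlation $1/\sqrt3$ with $x$. Given $x$, the first three terms therefore have mean $2U_s(E-E_1)$, where $e^{-s}=1/\sqrt3$. The function $E-E_1$ has only Hermite degrees two and higher, so this mean has norm at most $2\eta/3$. The blocks are independent given $x$. Hence
$$\mathbb E_{\text{shifts}}\|\bar R-1\|^2\le\big(\tfrac23\eta+6\eta^2\big)^2+\tfrac{25}{1000}\eta^2\le0.56\,\eta^2 .$$
By Markov's inequality, $\|\bar R-1\|>0.9\eta$ with probability at most $0.7$.

Independence also shows that the new map has expected squared norm $1000(d+1)\|\phi\|^4$. So the size bound fails with probability at most $0.05$. ∎

**Lemma 4 (Whitening).** Suppose $\Phi$ has size at most $B$ and $\eta$-captures $\xi$. Using $\mathrm{poly}(B/\eta)$ evaluations of $\Phi$, we can construct a map $\psi$ that is bounded pointwise by $\sqrt B/\eta^2$ and is computed from one evaluation of $\Phi$. With probability $0.9$, the operator $Vb=b^\top\psi$ satisfies
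$$\|V\|\le1,\qquad\|e_\xi-VV^*e_\xi\|\le4\eta .$$

*Proof.* Set $\Phi$ to zero wherever its norm exceeds $\sqrt B/\eta$. This affects a set of measure at most $\eta^2$. As $|e_\xi|=1$, the clipped map $2\eta$-captures $\xi$, say with coefficients $a$.

Let $V_0$ send coefficients to combinations of the clipped map. Let $\hat\Sigma\succeq0$ be an empirical estimate of $V_0^*V_0$, accurate to $\eta^2$ in operator norm with probability $0.9$. Put $V=V_0(\hat\Sigma+\eta^2I)^{-1/2}$. This defines $\psi$ and gives $\|V\|\le1$.

Let $f=V_0a$. Then $f=Vb$ for $b=(\hat\Sigma+\eta^2I)^{1/2}a$, and $\|b\|^2\le\|f\|^2+2\eta^2$. Since $0\preceq I-V^*V\preceq I$,
$$\|f-VV^*f\|^2\le\|(I-V^*V)b\|^2\le\|b\|^2-\|Vb\|^2\le2\eta^2 .$$
Finally, $\|e_\xi-f\|\le2\eta$ and $\|I-VV^*\|\le1$. ∎

We now fix the parameters in the following order, with $C$ from Lemma 2.

1. Choose $r_2$ so that $\rho\le1/2$ and $C\rho\le10^{-3}$.
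2. Choose $r_1\ge1$ so that $\eta_1=0.01\cdot0.9^{r_1}$ satisfies $4\eta_1(1+C/\sqrt\rho)\le10^{-3}$.
3. Choose $\omega_0\ge2$ so that $C\omega_0^{-1/4}\le10^{-3}$.
4. Choose $\ell_0$ so that the initial map $0.01$-captures $\omega_0u$. A constant suffices, because the degree-$j$ component of $e_{\omega_0u}$ has squared norm $e^{-\omega_0^2}\omega_0^{2j}/j!$.
5. Let $\nu_{\max}=\lambda^{r_1}\omega_{\max}/\rho$ and $D=T=(d+1)^{\ell_0}+\lceil(10^3CK\nu_{\max}^2)^2\rceil$.

**Lemma 5 (One round).** Assume the event of Lemma 1. Suppose that, at the start of a round, $\phi$ has size at most $D$ and $0.01$-captures $\omega u$. With probability at least $\frac12\,4^{-r_1-r_2}$, the same holds for the new $\phi$ and $\omega$. The round uses $\mathrm{poly}(D)$ examples and evaluations of the old $\phi$.

*Proof.* Put $e=e_{\rho\nu u}$ and $e'=e_{\bar\rho\nu u}$, and note that $\rho\nu$ is the new value of $\omega$. By Lemma 3, with probability at least $4^{-r_1-r_2}$, the maps $\Phi$ and $\Phi'$ have size $D^{O(1)}$ and $\eta_1$-capture $\rho\nu u$ and $\bar\rho\nu u$ respectively. Apply Lemma 4 to both, obtaining $\psi$ and $\psi'$.

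*Estimating $M_j$.* Each entry of $M_j$ is a combination, with weights $\nu^2,-2\nu^2,\nu^2$, of three quantities of the form
$$\mathbb E\big[\overline{\psi_a(x)}\,(U_sZ_j)(\rho x-\bar\rho g)\,\psi'_b(g)\big].$$
Take a labeled input $X$ from the relevant task, and independent standard Gaussians $G,G'$. Set
$$X'=e^{-s}X+\sqrt{1-e^{-2s}}\,G,\qquad x=\rho X'+\bar\rho G',\qquad g=-\bar\rho X'+\rho G'.$$
Then $x$ and $g$ are independent standard Gaussians, $\rho x-\bar\rho g=X'$, and $\mathbb E[Z_j(X)\mid x,g]=U_sZ_j(X')$. So $\overline{\psi_a(x)}Z_j(X)\psi'_b(g)$ is an unbiased estimator with variance $\mathrm{poly}(D)$. With $\mathrm{poly}(D)$ examples and probability $0.9$,
$$\sum_j\|\hat M_j-M_j\|_F^2\le(10^3CK)^{-2}.$$

*The wave survives compression.* Take $\alpha$ from Lemma 1 and $\beta,H$ from Lemma 2, and let
$$b=\beta^{-1}\sum_j\alpha_j\hat M_jV'^*e' .$$
We compare $b$ with $V^*e$ in four steps, each of which changes the vector by at most $10^{-3}$.

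- Replace $\hat M_j$ by $M_j$. The change is bounded by Cauchy–Schwarz.
- Replace $\sum_j\alpha_jZ_j$ by $F_i$, at cost $C\nu^2K/\sqrt T$. The vector is now $V^*HV'V'^*e'$.
- Replace $V'V'^*e'$ by $e'$, at cost $4\eta_1C/\sqrt\rho$.
- Replace $He'$ by $e$. Counting the two error terms of Lemma 2 separately, each costs at most $10^{-3}$.

Hence $\|b-V^*e\|\le5\cdot10^{-3}$.

Let $\Pi$ project onto the span of the $p_l$. We have $\sum_j\|M_j\|_F^2\le\sum_j\|\mathcal A_\nu Z_j\|^2\le\nu^4$, whatever the sizes of $\Phi$ and $\Phi'$. So $\sum_j\hat M_j\hat M_j^*$ has trace at most $4\nu^4$, and each discarded eigenvalue is at most $4\nu^4/D$. It follows that
$$\|(I-\Pi)b\|\le2CK\nu^2/\sqrt D\le2\cdot10^{-3}.$$
Thus $\|(I-\Pi)V^*e\|\le7\cdot10^{-3}$, and
$$\|V\Pi V^*e-e\|\le7\cdot10^{-3}+4\eta_1\le0.01 .$$
Since $\|\Pi V^*e\|\le1$, the new map $0.01$-captures $\rho\nu u$. Its size is at most $D$ because $\|V\|\le1$. ∎

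**Lemma 6 (Decoding).** Suppose $\phi$ has size at most $D$, is bounded pointwise by $\mathrm{poly}(D)$, and $0.01$-captures $\xi=\omega u$, where $\omega\ge2$ is known. Using $\mathrm{poly}(d,D,\omega)$ time and evaluations of $\phi$, we can output a unit vector that is within $O(d/\omega)$ of $u$ with probability $1/\mathrm{poly}(D,\omega)$.

*Proof.* Let $\mathsf S$ be the measure on $\mathbb R^d$ whose density is the squared norm of the unitary Fourier transform of $\phi\sqrt{\gamma_d}$. Its total mass is at most $D$. The corresponding measure for $e_\xi$ is $\mathcal N(\xi,I/4)$. So the ball $\mathsf B$ of radius $\sqrt d$ about $\xi$ has
$$\mathsf S(\mathsf B)\ge(\sqrt{3/4}-0.01)^2\ge1/2 .$$
By Plancherel's theorem, for every $h\in\mathbb R^d$,
$$\int e^{\mathrm ip\cdot h}\,d\mathsf S(p)=e^{-\|h\|^2/8}\,\mathbb E_x\big[\phi(x-h/2)^*\phi(x+h/2)\big].\tag{3}$$
The right side can be estimated by sampling.

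Let $n$ be a large constant multiple of $\log(D\omega)$. For $l\le n$, draw $g_l\sim\mathcal N(0,I/(100d))$ and a uniform angle $\vartheta_l$. Define
$$\chi(p)=\prod_{l\le n}\frac{1+\cos(g_l\cdot p-\vartheta_l)}2 .$$
Condition on every $\vartheta_l-g_l\cdot\xi$ lying in $[-0.1,0.1]$ modulo $2\pi$. This has probability $(0.1/\pi)^n$, and these offsets are independent of the $g_l$. Each factor now has mean $\frac12(1+c_1e^{-\|p-\xi\|^2/(200d)})$, where $0.995\le c_1\le1$. Therefore $\mathbb E\chi\ge0.99^n$ on $\mathsf B$, and $\mathbb E\chi\le0.51^n$ at distance more than $30\sqrt d$ from $\xi$.

Since $0\le\chi\le1$, we have $\int_{\mathsf B}\chi\,d\mathsf S\ge0.99^n/4$ with probability at least $0.99^n/2$. The integral over the distant region exceeds $0.75^n$ with probability at most $D\cdot0.68^n$. So, with probability at least $0.99^n/4$, the measure $\chi\mathsf S$ has mass $1/\mathrm{poly}(D,\omega)$, and all but a $1/\omega$ fraction of it lies within $30\sqrt d$ of $\xi$. Then, for each coordinate $j$,
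$$\frac{\int\sin(p_j/\omega)\chi\,d\mathsf S}{\int\chi\,d\mathsf S}=\sin u_j+O(\sqrt d/\omega).$$

Both integrals are combinations of at most $2\cdot3^n$ values of (3), with coefficients of total modulus at most one. So we can estimate each ratio to within $1/\omega$. Clip it to $[-\sin1,\sin1]$, apply $\arcsin$, and normalize the resulting vector. ∎

**The cost of Search.** There are $O(\log\omega_{\max})$ rounds. Evaluating a new $\phi$ takes $2000^{r_1}$ evaluations of the previous one and $\mathrm{poly}(D)$ arithmetic. So every map can be evaluated in polynomial time. All dimensions, clipping levels and sample sizes are fixed in advance, so unsuccessful runs also take polynomial time.

By Lemmas 5 and 6, one run finds a given $u$ to within $O(d/\omega_{\max})$ with inverse polynomial probability. Repeating with fresh examples gives the following.

$(\ast)$ *For balanced $W$, in time $\mathrm{poly}(d,k,1/\mu,1/\theta,1/\delta)$ we obtain a list that, with probability $1-\delta$, has a vector within $\theta$ of every $w_i/\|w_i\|$.*

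### 3.2 Removing the Balance Assumption

**Lemma 7.** If $c_*$ is small enough, then $\mathrm{poly}(d,1/\delta)$ random tasks yield a list of $O(1)$ unit vectors with the following property. If $W$ is not balanced, then with probability $1-\delta$ some $v$ in the list satisfies
$$\|W(I-\tfrac12vv^\top)\|_F\le0.6\,\|W\|_F .$$

*Proof.* Normalize $\|W\|_F=1$. Let $u_0$ be a top right singular vector, and put $a=Wu_0$ and $z=u_0\cdot x$. Then $Wx=za+Ex$, where $\|E\|_F^2<c_*$ and $Ex$ is independent of $z$. Choose the sign of $u_0$ so that $\|a^+\|\ge1/2$, and let $\hat a=a^+/\|a^+\|$.

For $z>0$ we have $\|\sigma(x)-za^+\|\le\|Ex\|$. Hence $\|\bar\sigma(x)-\hat a\|\le\min(2,4\|Ex\|/|z|)$. For $z<0$, the same quantity bounds $|\hat a\cdot\bar\sigma(x)|$, because $\bar\sigma(x)\perp\bar\sigma(-x)$. Therefore
$$\|\hat a\cdot\bar\sigma-\mathbf 1[z>0]\|=O(c_*^{1/4}).$$

Let $p_c=\mathbb E_x[x\,y_c(x)]$ and $\Sigma=\mathbb E_c[p_cp_c^\top]$, so $\operatorname{tr}\Sigma\le1$. By Cauchy–Schwarz, $\Sigma\succeq bb^\top$, where
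$$b=\mathbb E_c[(\hat a\cdot c)\,p_c]=\sqrt{2/\pi}\;\mathbb E[x\,(\hat a\cdot\bar\sigma)]=u_0/\pi+O(c_*^{1/4}).$$
Estimate $\Sigma$ to within $10^{-5}$, using two examples from each task. Orthogonally to the top $10^5$ eigenvectors of the estimate, $\Sigma$ is at most $3\cdot10^{-5}$. So $u_0$ is within $0.02$ of their span when $c_*$ is small.

Output a $0.01$-net of the unit sphere of this span. It contains a vector $v$ with $\|v-u_0\|\le0.05$, and so with $\|Wv\|\ge0.99$. Then $\|W(I-\frac12vv^\top)\|_F^2=1-\frac34\|Wv\|^2<0.36$. ∎

From now on $W$ again has unit rows.

**Lemma 8 (The list).** For every $W$, in time $\mathrm{poly}(d,k,1/\theta_1,1/\delta)$ we obtain a list $\mathcal L$ of unit vectors. With probability $1-\delta$, it has a vector within $\theta_1$ of every $w_i$.

*Proof.* Let $A$ be invertible with $\|A\|\le1$. Accept an example $(x,y)$ with probability $\exp(-\frac12(\|A^{-1}x\|^2-\|x\|^2))$, and output $(A^{-1}x,y)$. The result is a Gaussian example for the hidden layer $WA$, with the same head. The acceptance rate is $|\det A|$.

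Build a tree of matrices with root $I$ and depth $n=O(\log(2k/\theta_1))$. The children of $A$ are $A(I-\frac12vv^\top)$, for the vectors $v$ that Lemma 7 returns for $WA$. Use fresh tasks for each step. The tree has polynomial size. At each node all singular values of $A$ are at most one, and their product is at least $2^{-n}$.

At each node run $(\ast)$ for $WA$, with $\mu=2^{-n}/\sqrt k$ and accuracy $2^{-n-1}\theta_1$. For every output $\hat u$, add the normalization of $A^{-\top}\hat u$ to $\mathcal L$. Also add both signs of a least left singular vector of $A$.

Follow the children promised by Lemma 7, allowing failure probability $\delta/(n+1)$ at each step. If we reach a balanced $WA$, then $(\ast)$ supplies every $w_i$ to within $\theta_1$.

Otherwise we reach depth $n$ with $\|A^\top w_i\|\le0.6^n\sqrt k$ for every $i$. The second smallest singular value of $A$ is at least $2^{-n/2}$. So the component of $w_i$ orthogonal to the least left singular vector has norm at most $(0.6\sqrt2)^n\sqrt k\le\theta_1/2$. ∎

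### 3.3 Guarantees for Refinement

**Lemma 9.** Let $\epsilon_1\in(0,1)$. Suppose $\mathcal L$ is as in Lemma 8, with $\theta_1$ at most a small constant times $\epsilon_1^3/(dk^3)$. For a fresh random task, we can find in polynomial time a classifier $h$ with $\Pr[h(x)\ne y_c(x)]\le\epsilon_1$. The probability is over $c$, the examples and $x$.

*Proof.* Let $\bar x=x/\|x\|$, and let $\zeta$ be a small constant times $\epsilon_1^2/(dk^2)$. Call $(c,x)$ *bad* if $\sigma(x)\ne0$ and $|c\cdot\sigma(\bar x)|<\zeta$. Splitting on whether $N(\bar x)\le\sqrt\zeta$ gives
$$\Pr[\text{bad}]\le\sum_i\Pr\big[|w_i\cdot\bar x|\le\sqrt\zeta\big]+\sqrt\zeta=O(k\sqrt{d\zeta})\le\epsilon_1/36 .$$

With probability at least $1-\epsilon_1/4$ we have $\|c\|_1\le4k/\epsilon_1$, and hence $\|c\|_1\theta_1\le\zeta/4$. Let $\hat w_i\in\mathcal L$ approximate $w_i$, and put
$$f(x)=\frac4\zeta\Big(\frac\zeta2+\sum_ic_i(\hat w_i\cdot\bar x)^+\Big).$$
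The hinge loss $(1-y_cf)^+$ is at most $9$ on bad pairs, and is zero elsewhere. The coefficients of $f$ have $\ell_1$ norm at most $R=2+16k/(\epsilon_1\zeta)$.

Minimize the empirical hinge loss over this $\ell_1$ ball, with features $1$ and $(v\cdot\bar x)^+$ for $v\in\mathcal L$. This is a linear program. With $n$ examples its expected excess loss is $O(R\sqrt{\log(2|\mathcal L|)/n})$ [SB14, Chapter 26], which we make at most $\epsilon_1/4$. The hinge loss bounds the classification error. ∎

**Lemma 10.** Let $s$ be a small constant times $\theta/k$, and let $\theta_1$ be a small enough inverse polynomial in $dk/\theta$. A trial of Algorithm 3 takes polynomial time. It accepts with probability at least $0.9$ if $v$ is within $\theta_1$ of some $w_i$. It rejects with probability at least $0.9$ if $v$ is farther than $\theta$ from every $\pm w_i$.

*Proof.* Sheppard's formula gives
$$\bar\sigma(x)\cdot\bar\sigma(x')=\sin\Big(\frac\pi2\operatorname{Cov}_c\big(y_c(x),y_c(x')\big)\Big).$$
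This also holds when $\sigma(x)$ or $\sigma(x')$ is zero, since both sides then vanish.

Each test point has density at most $5/s$ relative to the Gaussian. A classifier from Lemma 9 is therefore wrong there with probability at most $5\epsilon_1/s$. Using $T'$ such classifiers, we estimate the Gram matrix of the three vectors $\bar\sigma(x_j)$ to within $O(\epsilon_1/s+1/\sqrt{T'})$, with probability $0.99$. The number $\Lambda$ is an $O(1)$-Lipschitz function of that matrix. So polynomial choices of $1/\epsilon_1$ and $T'$ estimate it to within $\Lambda_0/3$. We take $\theta_1\le s/100$ small enough for Lemma 9.

Suppose $\|v-w_i\|\le\theta_1$. With probability $0.98$ we have $|w_i\cdot x|\le s/4$ and $\|x_3\|\le10\sqrt d$. Then $\sigma_i(x_1)=\sigma_i(x_2)=0$, while $\sigma_i(x_3)\ge s/2$ and $N(x_3)\le10\sqrt{kd}$. The $i$th coordinate alone shows that $\Lambda\ge\Lambda_0$.

Suppose instead that $v$ is farther than $\theta$ from every $\pm w_i$. Each $w_i\cdot x$ has standard deviation at least $\theta/\sqrt2$. So with probability $1-O(ks/\theta)\ge0.99$, all $|w_i\cdot x|\ge20s$. Then each $w_i\cdot x_j$ is between $0.7$ and $1.3$ times $w_i\cdot x$. It follows that $\sigma(x_3)=2\sigma(x_2)-\sigma(x_1)$. The three norms are either all zero or within a factor of two of each other. Hence $\Lambda=0$. ∎

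We can now prove Theorem 2.

*Proof of Theorem 2.* Obtain $\mathcal L$ from Lemma 8, and run $O(\log(|\mathcal L|/\delta))$ independent trials for each of its vectors. By Lemma 10, every survivor is within $\theta$ of some $\pm w_i$, and every $w_i$ is within $\theta_1$ of a survivor.

Two returned vectors cannot be within $\theta$ of the same pair $\pm w_i$, so at most $k$ are returned. By maximality, every $w_i$ is within $3\theta$ of a returned vector, up to sign. Rescale $\theta$ and $\delta$. ∎

### 3.4 Guarantees for Lifelong Learning

An adversarial head can cancel large terms and leave no margin. So approximating the features in $L^2$ is not enough. Gates avoid this difficulty.

Choose $\hat w_i\in\{\pm v_j\}$ within $\theta$ of $w_i$. Outside $k$ wedges of total measure at most $k\theta$, we have the exact identity
$$c\cdot\sigma(x)=\sum_ic_i\,(w_i\cdot x)\,\mathbf 1[\hat w_i\cdot x>0]\qquad\text{for every }c.\tag{4}$$

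**Lemma 11.** Let $y$ be a two-layer classifier with $k$ units, and let $x,g$ be independent standard Gaussians. Then $\Pr[y(x)\ne y(x\cos\eta+g\sin\eta)]\le k\eta$. In particular, $\|y-U_sy\|^2=O(k\sqrt s)$.

*Proof.* On the circle $t\mapsto x\cos t+g\sin t$, the score has the form $a\cos t+b\sin t$ on each of at most $2k$ arcs. So the label has at most $6k$ break points. The law of this process is invariant under shifts of $t$. Hence an arc of length $\eta$ contains a break point with probability at most $6k\eta/(2\pi)$. For the last claim, take $\cos\eta=e^{-s}$ and use Jensen's inequality. ∎

*Proof of Theorem 1.* We use two properties of Fit.

- By the $\epsilon$-net theorem [BEHW89], with probability $1-\delta/4$ every hypothesis it ever returns has the requested accuracy. This does not require realizability.
- Suppose some halfspace in its features has error at most $1/(2n)$, where $n$ is its sample size. Then each try succeeds with probability at least $1/2$. With probability $1-\delta/4$, no such call fails.

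**Part (a).** Let $n=\tilde O(k^2/\epsilon)$ be the sample size of Fit for $\dim S\le2k$. Let $\alpha$ be a small constant times $1/n$. For a large constant $C'$, set
$$s_0=(\alpha/k)^2,\qquad\zeta=\frac\alpha{3k},\qquad M_0=\lceil C'k\log(kn)\rceil,\qquad\epsilon_{acc}=\Big(\frac{s_0\zeta}{8M_0}\Big)^2 .$$
Let $n'$ be the sample size of $\mathrm{Fit}(\Psi_{\mathbb R^d},\epsilon_{acc})$. Apply Theorem 2 with failure probability $\delta/4$ and $k\theta\le\min(\alpha,1/(2n'))$. This determines $T_0$. By (4), Step 2 of Algorithm 4 never fails, so every task is learned. It remains to count how often Step 2 is used.

*A failure of Step 1 exposes a new direction.* Let $y$ be the current task and $P^\perp=I-P_S$. Suppose that $\operatorname{tr}(P^\perp\Gamma(y))\le\alpha$. Put $x^\circ=P_Sx+P^\perp x'$, where $x'$ is an independent Gaussian. The Gaussian Poincaré inequality gives
$$\mathbb E\big(U_{s_0}y(x)-U_{s_0}y(x^\circ)\big)^2\le2\alpha .$$
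With Lemma 11, this yields $\Pr[y(x)\ne y(x^\circ)]=O(\alpha)$.

Apply (4) at $x^\circ$, and fix the best value of $x'$. The gates at $x^\circ$ equal those at $x$, because $\hat w_i\in S$. Each $w_i\cdot x^\circ$ is affine in $P_Sx$. So some halfspace in $\Psi_S$ has error $O(\alpha)\le1/(2n)$, and Step 1 succeeds.

A failure therefore implies $\operatorname{tr}(P^\perp\Gamma(y))>\alpha$. The range of $\Gamma(y)$ lies in the row space of $W$, so its rank is at most $k$. Hence some unit vector $v\perp S$ has $v^\top\Gamma(y)v\ge\alpha/k$.

*The estimates are accurate.* The Hermite expansion gives $\|\nabla U_{s_0}f\|^2\le\|f\|^2/s_0$. Hence $\operatorname{tr}\Gamma(y)\le1/s_0$, and
$$\|\Gamma(y)-\Gamma(h)\|\le2\|y-h\|/s_0\le\zeta/(2M_0).$$
Moreover,
$$\nabla U_{s_0}h(x)=(e^{2s_0}-1)^{-1/2}\,\mathbb E_g\big[g\,h(e^{-s_0}x+\sqrt{1-e^{-2s_0}}\,g)\big].$$
So polynomially many evaluations of $h$ give a symmetric estimate of $\Gamma(h)$ to within $\zeta/(2M_0)$, except with probability $\delta/(4M_0)$. No labels are needed for this. Let $G$ be the sum of $\Gamma(y)$ over the failed tasks. During the first $M_0$ failures, $\|\hat G-G\|\le\zeta$.

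*Failures are few.* The matrix $G$ has rank at most $k$. By Weyl's inequality, $v^\top(G+\zeta I)v\le3\zeta=\alpha/k$ for every unit $v\perp S$. At a failure we therefore have $v^\top\Gamma(y)v\ge v^\top(G+\zeta I)v$ for some $v$. So adding $\Gamma(y)$ at least doubles $\det(G+\zeta I)$. After $M\le M_0$ failures,
$$2^M\le\det(I+G/\zeta)\le\Big(1+\frac M{s_0\zeta}\Big)^k .$$
This is false for $M=M_0$ when $C'$ is large. Thus Step 2 is used fewer than $M_0$ times, and its total cost is $\mathrm{poly}(T_0)$. Step 1 uses $\tilde O(k^2/\epsilon)$ examples per task.

**Part (b).** Run Fit on every task with the at most $2k$ features $(\pm v_j\cdot x)^+$. Its sample size is $n=\tilde O(k/\epsilon)$.

Let $\hat W$ have rows $\hat w_i$. Then $\hat W=WA$ for $A=I+W^\dagger(\hat W-W)$, where $W^\dagger$ is the pseudoinverse. Put $\eta^2=\kappa\sqrt k\,\theta$, so that $\|A-I\|_F\le\eta^2$, and assume $\eta\le1/2$. The classifier $y_c(Ax)$ is a halfspace in our features.

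Let $X=x\cos\eta+g\sin\eta$. Given $x$, Pinsker's inequality bounds the total variation distance between $X$ and $AX$ by $O(\|(A-I)x\|/\eta+\|A-I\|_F)$. This has mean $O(\eta)$. Lemma 11 for $y_c$ then gives $\Pr[y_c(x)\ne y_c(AX)]=O(k\eta)$. Lemma 11 for $y_c\circ A$ gives $\Pr[y_c(Ax)\ne y_c(AX)]\le k\eta$.

So $y_c(Ax)$ has error $O(k\eta)$, for every head $c$. An inverse polynomial $\theta$ makes this at most $1/(2n)$, and then Fit never fails. ∎

## 4 Discussion

A polynomial number of random tasks makes every classifier on a shared ReLU layer efficiently learnable under Gaussian inputs. This includes classifiers that statistical query algorithms cannot learn in isolation. Both learning and refinement run in polynomial time, with no oracle and no condition on the hidden layer.

The result has limits. The degree of the polynomial is a very large absolute constant, so the algorithm is not practical. The warm-up tasks are learned only when the warm-up ends. Can a single task with a random head and an arbitrary hidden layer be learned on arrival? Our self-correction step also uses the rotation invariance of the Gaussian. Extending it to log-concave inputs, or to a second hidden layer, remains open.
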